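# How many nodes are needed to hide a finite difference wave?

Claude

*Autonomous unpublished manuscript*

*Combien de nœuds faut-il pour cacher une onde numérique ?*

**Abstract.** We consider the finite difference space semi-discretization of the wave equation on $h\mathbb Z^d$, $d\ge1$. The energy density is observed during a time $T$ everywhere except on a hole of at most $n$ nodes. The hole has an arbitrary shape, and is either fixed or moves arbitrarily. For large $N=T/h$, we prove that the worst observability constant is at most $4$ when $n\le cN^\alpha$. When $CN^\alpha\le n\le N^d$, its logarithm equals $(n/N^\alpha)^{1/(d-\alpha)}$ up to a factor $O(\log^6N)$. For fixed holes, $\alpha=\min\{d/2,(d+2)/3\}$. For moving holes, $\alpha=1/3$, $3/4$ and $(2d+1)/6$ for $d=1$, $d=2$ and $d\ge3$ respectively. Thus the count of $h^{-d/2}$ nodes given by wave packets of width $\sqrt h$ is optimal only for fixed holes in dimension $d\le4$.

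**Résumé.** On observe pendant un temps $T$ la densité d'énergie d'une onde semi-discrète sur $h\mathbb Z^d$, hors d'un trou quelconque d'au plus $n$ nœuds, fixe ou mobile. Pour $N=T/h$ grand, la pire constante d'observabilité est bornée si $n\le cN^\alpha$. Si $CN^\alpha\le n\le N^d$, son logarithme vaut $(n/N^\alpha)^{1/(d-\alpha)}$ à un facteur $O(\log^6N)$ près. L'exposant $\alpha$ est explicite.

## Version française abrégée

Marica et Zuazua [9] ont construit des ondes numériques qui restent près d'un rayon et échappent ainsi à l'observation. Nous cherchons jusqu'où cette localisation peut aller, sans imposer de forme à l'ensemble qui porte l'onde.

Le Théorème 2.1 relie le nombre de nœuds non observés à la fraction d'énergie qui s'en échappe, à un facteur logarithmique près dans l'exposant. Pour un trou fixe, les paquets de vitesse de groupe nulle atteignent la borne si $d\le4$. Si $d\ge5$, un faisceau rapide dans un tube diagonal fait mieux. Pour majorer la constante, on multiplie la solution par une puissance d'un polynôme, qui la concentre sur une petite partie du trou.

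## 1. Introduction and problem formulation

All the rays of the wave equation in $\mathbb R^d$ have unit speed. This is why the energy of a solution can be recovered in finite time from the exterior of a ball. We are concerned with the semi-discrete equation

$$\partial_t^2\phi-\Delta_h\phi=0,\qquad x\in h\mathbb Z^d,\quad t\in[0,T],\tag{1}$$

where $\Delta_h$ is the usual $(2d+1)$-point Laplacian. With $\nabla_h^+$ the forward difference gradient, the energy density and the conserved energy are

$$e(x,t)=\tfrac{h^d}{2}\big(|\partial_t\phi|^2+|\nabla_h^+\phi|^2\big),\qquad E_h=\sum_x e(x,t).$$

The dispersion relation of (1) is $\omega(h\xi)/h$, where $\omega(\xi)^2=\sum_k(2-2\cos\xi_k)$. Its gradient vanishes at some high frequencies, and uniform observability is lost as $h\to0$ (see [19]).

Marica and Zuazua [9] built wave packets at these frequencies. With an argument of Ervedoza, these show that the observability constant for the exterior of a ball grows faster than any power of $1/h$. They also described the packets near their rays and singled out $\sqrt h$ as the critical width. A packet of that width occupies about $h^{-d/2}$ nodes. Gaussian beams for (1) were studied further in [3]. Lower bounds of exponential type are known on an interval [10, 20]. Li and Wang [8] obtained the lower bound $\exp(ch^{-1+\varepsilon})$ outside a cube, for fully discrete schemes in any dimension.

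In these observability results the unobserved region is prescribed. We ask how far the localization can be pushed when it is not. How few nodes can carry a numerical wave, and how little of its energy can leak out of them?

A *hole of size $n$* is a family of sets $K(t)\subset h\mathbb Z^d$, measurable in $t$, with $\#K(t)\le n$. It is *fixed* if $K(t)$ does not depend on $t$. Consider the inequality

$$E_h\le\frac{\mathcal C}{T}\int_0^T\sum_{x\notin K(t)}e(x,t)\,dt.\tag{2}$$

Let $\mathcal C_{\rm f}$ be the least constant for which (2) holds for all finite energy solutions and all fixed holes of size $n$. Let $\mathcal C_{\rm m}$ be the same constant for all holes of size $n$, which we call *moving*. By scaling, both depend only on $d$, $n$ and $N=T/h$.

As in [8], we observe the whole energy density. On the whole grid, $\partial_t\phi$ alone would not suffice: data with zero velocity and time frequencies at most $\delta$ give $\|\partial_t\phi(t)\|^2\le2\delta^2t^2E_h$.

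Wan and Zhang [16] proved that the discrete Schrödinger equation is observable outside any finite set. The quantitative problem is a dynamical relative of the uncertainty principles of Amrein–Berthier [1], Nazarov [11] and Jaming [6]. We know of no earlier estimate of $\mathcal C_{\rm f}$ or $\mathcal C_{\rm m}$ in terms of $n$.

## 2. Statement of the main result

Set

$$\nu=\min\Big\{\frac d2,\frac{d+2}3\Big\},\qquad \sigma=\begin{cases}1/3,&d=1,\\ 3/4,&d=2,\\ (2d+1)/6,&d\ge3.\end{cases}$$

**Theorem 2.1.** *Let $d\ge1$, and let $(\mathcal C,\alpha)$ be either $(\mathcal C_{\rm f},\nu)$ or $(\mathcal C_{\rm m},\sigma)$. There are $c,C,N_0>0$, depending only on $d$, such that for $N\ge N_0$:*

*(i) if $n\le cN^\alpha$, then $\mathcal C\le4$;*

*(ii) if $CN^\alpha\le n\le N^d$, then*

$$c\,\Lambda\le\log\mathcal C\le C\,\Lambda\log^6N,\qquad\text{where }\Lambda=\Big(\frac n{N^\alpha}\Big)^{1/(d-\alpha)}.\tag{3}$$

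Since $\mathcal C$ is nondecreasing in $n$, the following is immediate.

**Corollary 2.2.** *Let $n=n(h)$ and $h\to0$.*

*(a) There is a time $T$ for which $\mathcal C$ stays bounded if and only if $n(h)=O(h^{-\alpha})$.*

*(b) If $n(h)=\lfloor h^{-\beta}\rfloor$ with $\alpha<\beta<d$, then $\log\mathcal C=h^{-(\beta-\alpha)/(d-\alpha)+o(1)}$ for every $T>0$.*

*(c) If $n(h)$ is the number of nodes in the unit ball and $T>2$, then $c_T\,h^{-1}\le\log\mathcal C\le C_T\,h^{-1}|\log h|^6$.*

For fixed holes and $d\le4$, the lower bound is attained by packets of zero group velocity. By the upper bound, no solution of any shape does essentially better. For $d\ge5$ a different mechanism wins: a beam of speed $1/\sqrt2$ runs along a diagonal tube, whose width at the threshold is $h^{2/3}$.

For moving holes, $\sigma<d/2$ in every dimension. At the threshold, the optimal packets have size $h^{2/3}$ if $d=1$, size $h^{1/2}\times h^{3/4}$ if $d=2$, and size $h^{1/2}\times h^{2/3}\times\dots\times h^{2/3}$ if $d\ge3$.

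We do not know whether the factor $\log^6N$ can be removed, nor whether $\mathcal C$ is uniformly bounded in the window $cN^\alpha<n<CN^\alpha$.

The two exponents, and the role of the wave number $(\pi/2,\dots,\pi/2)$, are known in harmonic analysis. The number $\sigma$ is the dispersive decay exponent of lattice waves, due to Schultz [12], Bi–Cheng–Hua [2] and You–Zhan [18], with a logarithmic loss for $d=4$. The number $\nu$ is the Knapp exponent behind the resolvent estimates of [14, 15, 4]. Accordingly, Section 3 is a Knapp construction with exponentially small tails. Section 4 is a Tomas–Stein argument, using a one-dimensional factorization as in [7, 18].

The main new step is the upper bound in (3), proved in Section 5. We multiply the solution by a weight that concentrates it on a small part of the hole, and apply the estimate for small holes there. This strategy is inspired by Wolff's work on unique continuation [17], where the weights are exponentials. Ours are powers of a polynomial found by a dimension count.

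**Notation.** We rescale to $h=1$, so that the time interval has length $N$. Set $H=-\Delta_1$, whose symbol is $\omega^2\le4d$. The function $\omega$ is $1$-Lipschitz.

The vector $u=(\partial_t\phi,\nabla_1^+\phi)$ solves a first order system with a bounded skew-adjoint generator. Hence $u$ is entire in time and $\|u(t)\|$ is constant for real $t$. Moreover $\partial_t^2u=-Hu$. Unmarked norms are $\ell^2$ or $L^2$ norms, and $|\mathcal E|$ denotes the measure of $\mathcal E\subset\mathbb Z^d\times\mathbb R$. The constants $c,C$ depend only on $d$.

## 3. Construction of the localized solutions

**Proposition 3.1.** *Let $m$ be an integer with $1\le m\le cN$, and set $\tau=N/m$. There are a nonzero solution and a hole of size at most $Cm^d\tau^\alpha$ such that, at each time $t\in[0,N]$, the fraction of the energy outside the hole is at most $e^{-m}$. In the case $\alpha=\nu$ the hole is fixed.*

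*Proof.* Let $(b_j)$ be an orthonormal basis of $\mathbb R^d$ with $b_1=(1,\dots,1)/\sqrt d$. Choose $\xi_*$, $v$ and $\rho_j$ as follows.

| hole | $\xi_*$ | $v$ | $\rho_1$ | $\rho_j$, $j\ge2$ |
|---|---|---|---|---|
| fixed, $d\le4$ | $(\pi,\dots,\pi)$ | $0$ | $\tau^{-1/2}$ | $\tau^{-1/2}$ |
| fixed, $d\ge5$ | $(\pi/2,\dots,\pi/2)$ | $0$ | $\tau^{-1}$ | $\tau^{-1/3}$ |
| moving, $d=1$ | $3\tau^{-1/3}$ | $1$ | $\tau^{-1/3}$ | none |
| moving, $d=2$ | $(\pi/2,\pi/2)$ | $b_1/\sqrt2$ | $\tau^{-1/2}$ | $\tau^{-1/4}$ |
| moving, $d\ge3$ | $(\pi/2,\dots,\pi/2)$ | $b_1/\sqrt2$ | $\tau^{-1/2}$ | $\tau^{-1/3}$ |

In each case $\prod_j\rho_j=\tau^{-\alpha}$. Put $\eta=\sum_j\rho_jz_jb_j$ and $\xi=\xi_*+\eta$. For large $\tau$, the function

$$\Psi(z)=\omega(\xi)-\omega(\xi_*)-v\cdot\eta$$

is holomorphic and $O(1/\tau)$ on the polydisc $|z_j|\le2$. This follows from the expansions below.

- At $(\pi,\dots,\pi)$, we have $\omega^2=4d+O(|\eta|^2)$.
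- For $d=1$, we have $\omega=2\sin(\xi/2)=\xi+O(|\xi|^3)$.
- At $(\pi/2,\dots,\pi/2)$, we have $\omega^2=2d+2\sum_k\sin\eta_k=2d+2\sqrt d\,\rho_1z_1+O(|\eta|^3)$.
- For $d=2$, the last formula reads $\omega^2=4+4\sin(\rho_1z_1/\sqrt2)\cos(\rho_2z_2/\sqrt2)$.

Set $g(z)=\prod_j(1-z_j^2)^m$ and

$$\phi(x,t)=\int_{[-1,1]^d}\frac{g(z)}{i\omega(\xi)}\,e^{i(x\cdot\xi+t\omega(\xi))}\,dz.$$

Up to a factor of modulus one,

$$u(x,t)=\int_{[-1,1]^d}F_t(z)e^{iy\cdot z}\,dz,\qquad y_j=\rho_j\,b_j\cdot(x+tv),\qquad F_t=g\,a\,e^{it\Psi}.$$

Here $a=\big(1,((e^{i\xi_k}-1)/(i\omega))_k\big)$ is holomorphic and bounded on the polydisc, and $|a|^2=2$ for real $z$.

For $0\le t\le N=m\tau$ we have $|F_t|\le C^m$ on the polydisc. By Cauchy's estimate, $|\partial_{z_j}^mF_t|\le(Cm)^m$ on $[-1,1]^d$. On the other hand, $\|F_t\|_{L^2([-1,1]^d)}\ge c^m$.

Integrate by parts $m$ times in $z_j$; there are no boundary terms. The frequency box embeds in the torus, so Parseval's identity gives

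$$\|y_j^mu(t)\|\le(C_0m)^m\|u(t)\|$$

with $C_0\ge1$ depending only on $d$. Let $K(t)$ be the set of nodes where $|y_j|\le edC_0m$ for all $j$. The fraction of the energy outside $K(t)$ is at most $d(ed)^{-2m}\le e^{-m}$. The nodes of $K(t)$ fill a box with sides $2edC_0m/\rho_j\ge1$, so $\#K(t)\le Cm^d\tau^\alpha$. The box is fixed when $v=0$. ∎

*Proof of the lower bound in (3).* We have $\Lambda\le N$, and $\Lambda$ is large if the constant $C$ in (ii) is large. Take $m=\lfloor c_1\Lambda\rfloor$ with $c_1$ small. Then $Cm^d\tau^\alpha=Cm^{d-\alpha}N^\alpha\le n$, so $\log\mathcal C\ge m\ge c_1\Lambda/2$. ∎

## 4. Observability outside small holes

For $\tau>0$, let

$$\Gamma_\tau=\{(\xi,\lambda)\in\mathbb T^d\times\mathbb R:\ \big||\lambda|-\omega(\xi)\big|\le1/\tau\}.$$

If $W\in L^2(\mathbb Z^d\times\mathbb R)$ has its space-time spectrum in $\Gamma_\tau$, the Cauchy–Schwarz inequality gives

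$$\sup|W|^2\le C(1+1/\tau)\|W\|^2.\tag{4}$$

**Proposition 4.1.** *Let $W$ be as above. Then $\|W\|_{L^2(\mathcal E)}^2\le\frac14\|W\|^2$ in each of the following cases:*

*(f) $\mathcal E=E\times\mathbb R$ with $\#E\le c\tau^\nu$;*

*(m) $|\mathcal E|\le c\tau^{1+\sigma}$.*

In low dimensions we need a dispersive estimate. The versions of stationary phase and of van der Corput's lemma used below are in [13, Ch. VIII].

**Lemma 4.2.** *If $d\le3$, the kernel of $\cos(t\sqrt H)$ is bounded by $C|t|^{-\sigma}$.*

*Proof.* We may assume $t\ge2$. For $d=1$, apply van der Corput's lemma on $[0,2\pi]$, where $|\omega''|+|\omega'''|\ge1/4$.

For $d=3$, Schultz [12] proved that the kernel $G$ of $\sin(t\sqrt H)/\sqrt H$ satisfies $|G(x,t)|\le C(1+|t|)^{-7/6}$ uniformly in $x$. Since $G(x,\cdot)$ has spectrum in $[-2\sqrt3,2\sqrt3]$, the kernel $\partial_tG$ is the time convolution of $G$ with a fixed Schwartz function. It therefore obeys the same bound.

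For $d=2$ the exponent is also due to Schultz. His kernel carries a factor $1/\omega$, which matters near $\xi=0$, so we give a proof. We must bound $\int e^{it(\omega(\xi)-v\cdot\xi)}d\xi$ uniformly in $v$. We use a smooth partition of unity.

*Away from $\xi=0$.* Pieces without critical points contribute $O(1/t)$, uniformly for $|v|\ge2$. Critical points satisfy $\sin\xi_k=v_k\omega$. Eliminating the sines shows that the Milnor number of a critical point is the intersection multiplicity, at $c_k=\cos\xi_k$, of the two conics

$$c_k^2-1+v_k^2(4-2c_1-2c_2)=0,\qquad k=1,2.$$

These conics do not meet at infinity, so they have four intersections counted with multiplicity. One of them is $(1,1)$, which corresponds to $\xi=0$. Hence the Milnor number is at most $3$, and the critical point is of type $A_1$, $A_2$ or $A_3$.

Stationary phase in a nondegenerate direction now gives a factor $t^{-1/2}$. The reduced phase has a nonzero derivative of order $2$, $3$ or $4$, also for nearby $v$. Van der Corput's lemma and compactness give $O(t^{-3/4})$.

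*Near $\xi=0$.* The region $|\xi|\le t^{-1/2}$ contributes $O(1/t)$. On a dyadic piece $|\xi|\asymp\rho$, with $\rho\ge t^{-1/2}$ small, write $\xi=\rho r(\cos\vartheta,\sin\vartheta)$. Then

$$\omega/\rho=r-\rho^2r^3\kappa(\vartheta)+O(\rho^4),\qquad\kappa(\vartheta)=(\cos^4\vartheta+\sin^4\vartheta)/24,$$

with a remainder that is $O(\rho^4)$ in every $C^k$ norm. If $|v|\notin[1/2,2]$, one integration by parts gives $O(\rho/t)$.

Otherwise, apply stationary phase in $\vartheta$ with large parameter $t\rho$. The remainder contributes $O(\rho/t)$. The two critical values are $r(1\mp|v|)-\rho^2r^3\kappa(\arg v)+O(\rho^4)$, and their second derivatives in $r$ have size $\rho^2$. By van der Corput's lemma, the piece is $O(\rho^2(t\rho)^{-1/2}(t\rho^3)^{-1/2})=O(1/t)$. The sum over $\rho$ is $O(t^{-1}\log t)$. ∎

*Proof of Proposition 4.1.* If $\tau\le1$, then $E$ is empty in case (f), and case (m) follows from (4). Let $\tau\ge1$.

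It suffices to find a Fourier multiplier $\Phi\ge0$ with $\Phi\ge1$ on $\Gamma_\tau$ and $\|1_{\mathcal E}\Phi1_{\mathcal E}\|\le1/4$. Indeed, if $\Pi$ is the spectral projection on $\Gamma_\tau$, then $\|1_{\mathcal E}\Pi\|^2\le\|1_{\mathcal E}\Phi1_{\mathcal E}\|$. Let $\psi(s)=2(1-|s|)_+$. Its Fourier transform $\varphi$ is nonnegative, and $\varphi\ge1$ on $[-1,1]$.

*Case (m) with $d\le3$.* Take

$$\Phi=\varphi(\tau(\omega-\lambda))+\varphi(\tau(\omega+\lambda))=\frac2\tau\int\psi(s/\tau)\cos(s\omega)e^{-is\lambda}\,ds.$$

The part $|s|\le\tau/64$ has norm at most $1/8$. By Lemma 4.2, the rest has a kernel bounded by $C\tau^{-1-\sigma}$. So $\|1_{\mathcal E}\Phi1_{\mathcal E}\|\le1/8+C|\mathcal E|\tau^{-1-\sigma}\le1/4$.

*The other cases.* With $R=\tau/(4\sqrt d+1)$, take

$$\Phi=\varphi(R(\omega^2-\lambda^2))=\frac1R\int\psi(s/R)e^{is(\omega^2-\lambda^2)}\,ds.$$

The part $|s|\le R/64$ has norm at most $1/16$. Call the rest $\Phi'$, so that $|\Phi'|\le2$.

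Split the circle into arcs $J$ of length $\delta=2^{-j}\pi/4$, $j\ge0$, on which the distance to one of the points $\pm\pi/2$ lies between $\delta$ and $2\delta$. Set

$$B_J(x,s)=\frac1{2\pi}\int_Je^{i(x\xi-2s\cos\xi)}\,d\xi,\qquad R/64\le|s|\le R.$$

On $J$ we have $|\cos\xi|\asymp\delta$ and $|\sin\xi\mp1|\le2\delta^2$. Van der Corput's lemma gives $|B_J|\le C\beta$, where $\beta=\min\{\delta,(R\delta)^{-1/2}\}\le R^{-1/3}$. It also gives $|B_J|\le C/|x\pm2s|$ when $|x\pm2s|\ge8R\delta^2$. Therefore

$$\int|B_J|^4\,ds\le CR\delta^2\beta^4+C\beta^3\le C/R.$$

Apply Hölder's inequality, bounding $d-4$ of the factors by $CR^{-1/3}$ if $d>4$. For every box $\mathbf J=J_1\times\dots\times J_d$ this yields

$$\frac1R\int\prod_{k=1}^d|B_{J_k}(x_k,s)|\,ds\le CR^{-\nu}.\tag{5}$$

For fixed $\lambda$, (5) bounds the kernel of $1_{\mathbf J}\Phi'$ on $\mathbb Z^d$. By interpolation, this operator maps $\ell^{4/3}$ to $\ell^4$ with norm at most $CR^{-\nu/2}$.

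Let $f_{\mathbf J}$ be the spectral projection of $f$ on $\mathbf J$. The product Littlewood–Paley theorem [5] states that $\|(\sum|f_{\mathbf J}|^2)^{1/2}\|_r\asymp\|f\|_r$ for $1<r<\infty$. With Minkowski's inequality, it gives

$$\|\Phi'f\|_4^2\le C\sum_{\mathbf J}\|\Phi'f_{\mathbf J}\|_4^2\le CR^{-\nu}\sum_{\mathbf J}\|f_{\mathbf J}\|_{4/3}^2\le CR^{-\nu}\|f\|_{4/3}^2.$$

Hence $\|1_E\Phi'1_E\|\le C(\#E/R^\nu)^{1/2}$ uniformly in $\lambda$. This proves (f).

In case (m) with $d\ge4$, the multiplier $e^{-is\lambda^2}$ has a kernel in time of modulus $(4\pi|s|)^{-1/2}$. By (5), the space-time kernel of $1_{\mathbf J}\Phi'$ is bounded by $CR^{-\nu-1/2}=CR^{-1-\sigma}$. The same argument on $\mathbb Z^d\times\mathbb R$ gives $\|1_{\mathcal E}\Phi'1_{\mathcal E}\|\le C(|\mathcal E|/R^{1+\sigma})^{1/2}$. ∎

From now on the time interval is $I=[-N/2,N/2]$, and we normalize $\|u(t)\|=1$. We set

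$$\mathcal K=\{(x,t):t\in I,\ x\in K(t)\},\qquad\epsilon^2=\frac1N\int_I\sum_{x\notin K(t)}|u(x,t)|^2\,dt.$$

Thus $\mathcal C$ is the supremum of $\epsilon^{-2}$ over solutions and holes.

*Proof of Theorem 2.1(i).* The function $W=\frac{\sin(6t/N)}{6t/N}\,u$ has spectrum in $\Gamma_{N/6}$ and satisfies $\|W\|^2=\pi N/6$. The times outside $I$ contribute at most $N/9$ to $\|W\|^2$. If $n\le cN^\alpha$, Proposition 4.1 shows that $\mathcal K$ contributes at most $\|W\|^2/4$. So $\epsilon^2\ge\pi/8-1/9>1/4$. ∎

## 5. Observability outside large holes

Throughout this section $N$ is large and $n\le N^d$. For a polynomial $P$, let $[P]$ be the largest modulus of its coefficients.

Let $P$ be a polynomial in one variable of degree at most $q$, and let $z$ be at distance at least $\delta\in(0,1]$ from its roots $z_i$. Then

$$|P(z)|\ge\Big(\frac\delta{2+|z|}\Big)^q[P].\tag{6}$$

Indeed, $[P]\le|a|\prod(1+|z_i|)$, where $a$ is the leading coefficient, and $1+|z_i|\le\delta^{-1}(2+|z|)|z-z_i|$.

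The first two lemmas show that a polynomial cannot nearly annihilate a localized solution. This needs proof, because (1) has infinite energy solutions supported on a diagonal hyperplane.

**Lemma 5.1.** *Let $1\le q\le N^2$, and let $Q(x)$ be a polynomial of degree at most $q$ with $[Q]=1$. If $f$ is supported on at most $N^d$ nodes of the cube $|x|_\infty\le N^{d+3}$, then*

$$\max_{0\le j\le q}\|QH^jf\|\ge N^{-Cq}\|f\|.$$

*Proof.* Pick a monomial $x^\beta$ of $Q$ whose coefficient has modulus $1$. Let $Q_k(x_1,\dots,x_k)$ be the coefficient of $x_{k+1}^{\beta_{k+1}}\cdots x_d^{\beta_d}$ in $Q$. Thus $|Q_0|=1$ and $Q_d=Q$, and $Q_{k-1}$ is a coefficient of $Q_k$ viewed as a polynomial in $x_k$. By (6) with $\delta=1/2$, the set

$$Z_k=\{x\in\mathbb Z^d:|Q_k(x)|<(4+2|x_k|)^{-q}|Q_{k-1}(x)|\}$$

has at most $q$ points on each line parallel to the $k$-th axis. Outside $Z=\bigcup_kZ_k$ we have $|Q(x)|\ge(4+2|x|_\infty)^{-dq}$.

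Let $s=N^{2d+4}$ and $g=e^{isH}f$. The kernel of $e^{isH}$ is a product of one-dimensional kernels. Each has $\ell^2$ norm $1$ and, by van der Corput's lemma, supremum at most $Cs^{-1/3}$. Hence

$$\|g\|_{\ell^2(Z)}\le C\sqrt q\,s^{-1/3}\|f\|_{\ell^1}\le CN^{1+d/2}s^{-1/3}\|f\|\le\tfrac14\|f\|.$$

Also $\|x_kg\|\le\|x_kf\|+2s\|f\|\le3s\|f\|$. So the norm of $g$ on $|x|_\infty>Ns$ is at most $\|f\|/4$. It follows that $\|Qg\|\ge N^{-Cq}\|f\|$.

Commutation with $H$ lowers the degree of the coefficients of a difference operator with polynomial coefficients. Thus $\mathrm{ad}_H^{q+1}Q=0$, and

$$e^{-isH}Qe^{isH}f=\sum_{j=0}^q\frac{(-is)^j}{j!}\sum_{l=0}^j\binom jl(-1)^lH^{j-l}QH^lf.$$

Since $\|H\|\le4d$, this gives $\|Qg\|\le e^{1+4d}s^q\max_{j\le q}\|QH^jf\|$. ∎

There is $t_0\in[-1/2,1/2]$ at which the norm of $u(t_0)$ outside $K(t_0)$ is at most $\sqrt N\epsilon$. Assume $\sqrt N\epsilon\le1/2$. After a space translation, we may then suppose that

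$$0\in K(t_0),\qquad|u(0,t_0)|\ge\frac1{2\sqrt n}.$$

**Lemma 5.2.** *There is $C_1=C_1(d)$ with the following property. If $1\le q\le N^2$ and $\epsilon\le N^{-C_1q}$, then every polynomial $P(x,t)$ of degree at most $q$ satisfies*

$$\max\big\{|P(x,t)u(x,t)|:\ |x|_\infty\le N^{d+3},\ |t|\le1/4\big\}\ge N^{-Cq}[P].$$

*Proof.* Normalize $[P]=1$. Among the coefficients of $P$ as a polynomial in $t$, choose $Q(x)$ with $[Q]=1$.

One of the $n+1$ shells $r<|x|_\infty\le r+2q$, with $r\in\{0,2q,\dots,2qn\}$, misses $K(t_0)$. For this $r$, let $f$ be the restriction of $u(t_0)$ to $K(t_0)\cap\{|x|_\infty\le r\}$. Then $\|f\|\ge1/(2\sqrt n)$.

For $j\le q$, the function $H^jf$ is supported in $B=\{|x|_\infty\le r+q\}$, and $r+q\le N^{d+3}$. Because the shell misses $K(t_0)$,

$$\|H^jf-H^ju(t_0)\|_{\ell^2(B)}\le(4d)^q\sqrt N\epsilon.$$

Let $\mu(x)$ be the maximum of $|u(x,z)|$ over complex times $|z|\le1$. By Cauchy's estimate, $|H^ju(x,t_0)|=|\partial_t^{2j}u(x,t_0)|\le N^{Cq}\mu(x)$. Lemma 5.1 now gives

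$$N^{-Cq}\le\max_{x\in B}|Q(x)|\mu(x)+\epsilon.$$

If $C_1$ is large, some $x\in B$ therefore satisfies $|Q(x)|\mu(x)\ge N^{-Cq}$.

Fix this $x$ and set $F(z)=P(x,z)u(x,z)$. Some circle $|z|=r'$ with $1\le r'\le2$ stays at distance at least $1/(4q)$ from the roots of $P(x,\cdot)$. On this circle, (6) gives $|P(x,z)|\ge(16q)^{-q}|Q(x)|$. The maximum principle, applied to $u(x,\cdot)$, then yields $\max_{|z|\le2}|F|\ge N^{-Cq}$. We also have $\max_{|z|\le3}|F|\le N^{Cq}$.

By the two-constants theorem, there is an absolute $\gamma\in(0,1)$ such that

$$\max_{|z|\le2}|F|\le\Big(\max_{[-1/4,1/4]}|F|\Big)^\gamma\Big(\max_{|z|\le3}|F|\Big)^{1-\gamma}.$$

The lemma follows. ∎

The weight comes from the classical reproducing kernel argument.

**Lemma 5.3.** *Let $X$ be a space of finite measure $|X|$. Let $P\mapsto g_P$ be a linear map from a vector space of dimension $M\ge1$ to the bounded measurable functions on $X$. Then some $P\ne0$ satisfies*

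$$\int_X|g_P|^2\le\frac{|X|}M\sup_X|g_P|^2.$$

*Proof.* If the form $\int|g_P|^2$ is degenerate, take a null vector. Otherwise, let $g_1,\dots,g_M$ be an orthonormal basis of the image. Since $\int\sum|g_j|^2=M$, there is $y\in X$ with $S=\sum|g_j(y)|^2\ge M/|X|$. The function $g=\sum\overline{g_j(y)}\,g_j$ satisfies $\int|g|^2=S$ and $g(y)=S$. ∎

*Proof of the upper bound in (3).* Let $p=d$ for fixed holes and $p=d+1$ for moving holes. In all cases $p\le3(d-\alpha)$. With $\ell=\log N$, set

$$m=\lceil A'\Lambda\ell^6\rceil,\qquad k=\lceil(d+3)\ell\rceil,\qquad D=\Big\lfloor\frac m{A\ell^2}\Big\rfloor,\qquad q=kD.$$

The constants $A$ and then $A'\ge A$ will be chosen large, depending only on $d$. The constants $C$ below do not depend on them. Since $1\le\Lambda\le N$, for large $N$ we have

$$m\le N^2,\qquad D\ge\frac m{2A\ell^2},\qquad1\le q\le m-2,\qquad N^q\le e^{(d+4)m/A}.\tag{7}$$

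We claim that $\epsilon>e^{-m}$, which gives $\log\mathcal C\le2m$. Suppose instead that $\epsilon\le e^{-m}$. By (7), Lemma 5.2 applies if $A$ is large.

*Step 1: weighted solutions.* Let $L=4N^{d+4}$ and

$$\theta(s)=\Big(\frac{\sin6s}{6s}\Big)^m,\qquad\chi(x,t)=\theta(t/N)\prod_{j=1}^d\theta(x_j/L).$$

Let $\widetilde P(x,t)$ be any nonzero polynomial of degree at most $q$, and put $W=\widetilde P\chi u$. The function $\widetilde P\chi$ is integrable on $\mathbb R^{d+1}$, with spectrum in $[-6m/L,6m/L]^d\times[-6m/N,6m/N]$. Since $\omega$ is $1$-Lipschitz, $W$ has spectrum in $\Gamma_\tau$, where

$$\tau=\frac N{12\sqrt d\,m}\ge\frac cN.$$

We have $\theta(s)\ge1-6ms^2$ for small $s$, so $\chi\ge2^{-d-1}$ on the region of Lemma 5.2. That lemma and (4) give

$$\|W\|\ge N^{-Cq}[\widetilde P].$$

For the part outside the hole, we use $|\theta(s)|\le\min\{1,|6s|^{-m}\}$. This gives $|\widetilde P\chi|\le N^{Cq}[\widetilde P]$ for $t\in I$, and $|\widetilde P\chi|\le N^{Cq}[\widetilde P]\,3^{-m}N/|2t|$ for $t\notin I$. Therefore

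$$\|W\|_{L^2(\mathcal K^c)}\le N^{Cq}(\epsilon+3^{-m})[\widetilde P].$$

By (7), we can fix $A$ so large that, for every such $\widetilde P$,

$$\|W\|_{L^2(\mathcal K^c)}^2\le\tfrac14\|W\|^2\quad\text{and}\quad W\ne0.\tag{8}$$

*Step 2: choice of the weight.* For a fixed hole, take $X=K$ with the counting measure, and set

$$g_P(x)=P(x)\,\|\chi u(x,\cdot)\|_{L^2(\mathbb R)}^{1/k}.$$

For a moving hole, take $X=\mathcal K$ and set

$$g_P(x,t)=P(x,t)\,|\chi u(x,t)|^{1/k}.$$

In both cases $P$ ranges over the polynomials of degree at most $D$ in $p$ variables. They form a space of dimension $M\ge D^p/p!$. The functions $g_P$ are bounded because $kD\le m$, and $|X|\le nN^{p-d}$.

Let $P$ be given by Lemma 5.3, and set

$$G=\sup_X|g_P|,\qquad E=\{|g_P|>G/2\},\qquad W=P^k\chi u.$$

By Chebyshev's inequality, $E$ has measure at most $4nN^{p-d}/M$.

The $k$-th root in the definition of $g_P$ makes $|g_P|^{2k}$ the density of $|W|^2$ on $X$. For a fixed hole, this density is integrated over all times. In particular $G^{2k}\le CN\|W\|^2$; this is immediate for a fixed hole and follows from (4) for a moving one.

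Put $\mathcal E=E\times\mathbb R$ for a fixed hole and $\mathcal E=E$ for a moving one. Then

$$\|W\|_{L^2(\mathcal K\setminus\mathcal E)}^2\le\int_{X\setminus E}|g_P|^{2k}\le|X|\,4^{-k}G^{2k}\le CN^{d+2}4^{-k}\|W\|^2\le\tfrac14\|W\|^2.\tag{9}$$

*Step 3: conclusion.* Proposition 4.1 applies to $\mathcal E$ if $4nN^{p-d}/M\le c\tau^{\alpha+p-d}$. By (7) and the definitions of $\tau$ and $\Lambda$, it is enough that

$$\Lambda^{d-\alpha}\ell^{2p}\le c_A\,m^{d-\alpha},$$

where $c_A>0$ depends only on $A$ and $d$. Since $2p\le6(d-\alpha)$, this holds when $A'$ is large. Hence

$$\|W\|_{L^2(\mathcal E)}^2\le\tfrac14\|W\|^2.\tag{10}$$

Apply (8) with $\widetilde P=P^k$, and add (9) and (10). We obtain $\|W\|^2\le\frac34\|W\|^2$ with $W\ne0$, a contradiction. This completes the proof of Theorem 2.1. ∎
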